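\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\hh}{\tilde{h}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\title{Gaussian Three-Way Channels: A Short Proof of the Capacity
Approximation via Triangular Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real, reciprocal, full-duplex Gaussian 3-way channel (3WC) with six
private messages is considered. A theorem of Chaaban, Maier, Sezgin, and
Mathar places its capacity region, and that of an associated Y-channel, within
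a constant gap of a region defined by eight inequalities. This paper gives a
short, self-contained proof of both statements. The 3WC becomes a rank-one
channel once each user adds a multiple of its input to its output. A code for
the Y-channel needs the relay only to permute sub-channels. This permutation
is factored into a lower, an upper, and a lower triangular matrix, which in
the 3WC are applied by the transmitters, the strongest user, and the
receivers. Noise and carries have bounded entropy and are removed by
point-to-point outer codes. No lattice codes and no classification of
interference are needed. The resulting gap is at most 61 bits per message for
all channel gains. It is not optimized, and is much larger than the gap known
for the Y-channel.
\end{abstract}

\section{Introduction}
In multi-way communication, every node is both a source and a destination. The
two-node case goes back to Shannon \cite{Shannon}, and its Gaussian version
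splits into two point-to-point channels \cite{Han}. With three nodes, signals
interfere, and each node can relay for the other two. This network is the
3-way channel (3WC). Ong \cite{Ong} studied it with multicast messages. For
private messages, its sum-capacity was approximated in \cite{CMS}, and its
reciprocal deterministic version was treated in \cite{MCMS}.

A related network is the Y-channel, whose three users are connected only to a
relay. Chaaban and Sezgin \cite{CS} found its capacity region within $7/6$
bits per dimension. Building on this, Chaaban, Maier, Sezgin, and Mathar
\cite[Theorem~1]{CMSM} gave one region which approximates the capacity regions
of both the reciprocal Gaussian 3WC and a suitable Y-channel within an
unspecified constant. The purpose of this paper is to \emph{prove that theorem
more simply}.

The only earlier proof we know of is the one in \cite{CMSM}. It takes the
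Y-channel statement and the sub-channel allocation from \cite{CS}, and uses
nested-lattice codes on each sub-channel. The weakest link of the 3WC is
regarded as a source of interference. This interference is divided into three
classes, which are removed by backward decoding and neutralization, and one
has to check that the allocation leaves room for each remedy. Finally,
sub-channels are grouped to make the gap independent of the gains.

The proof below has three ingredients:
\begin{itemize}
\item an identity showing that all users of the 3WC observe the same sum of
inputs, so that one converse serves both networks,
\item a triangular factorization which lets the 3WC imitate \emph{any}
permutation of sub-channels at the Y-channel relay, so that the allocation
reduces to counting and sorting, and
\item an entropy bound for noise and carries, which lets all nodes use uncoded
integers under an outer code.
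\end{itemize}
Apart from basic properties of entropy, the only results used without proof
are Fano's inequality and Shannon's random coding theorem. The price is a
large constant.

Several ideas are borrowed. The equivalent Y-channel gains are those of
\cite{CMSM}, and the messages revealed by the genie are those of
\cite{CS,CMSM}. The network code for pairs and cycles is from \cite{CS}.
Maier, Chaaban, and Mathar \cite{MCM} observed, in a cyclic-shift model, that
a forwarding relay turns a Y-channel into a 3WC whose matrix is an outer
product. We use the opposite direction, which is available because the
diagonal of the matrix can be chosen freely. The use of signal levels as
sub-channels follows \cite{ADT,CMSM}, and the treatment of noise and carries
as a bounded amount of entropy follows \cite{BT,ADT,AK}. Factorizations into
alternating triangular matrices are classical, see, e.g., \cite{Toffoli}. Our
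main contribution is to use such a factorization, on the rank-one form of the
3WC, in place of the pre-transmissions and backward decoding of \cite{CMSM}.

Section~\ref{Sec:Model} defines the two networks, and Section~\ref{Sec:Main}
states the theorem and the rank-one identity. The converse is in
Section~\ref{Sec:Outer} and the transmission scheme is in
Section~\ref{Sec:Inner}. Two entropy calculations are carried out in the
appendices.

\section{Notation and System Model}
\label{Sec:Model}

\subsection{Notation}
Logarithms are to base 2. Let $C(x)=\frac12\log(1+x)$,
$\hat C(x)=\frac12\log\max\{1,x\}$, and $x^{(n)}=(x(1),\dots,x(n))$. For a
rate tuple $\bR$ and a number $c$, the tuple $(\bR-c)^+$ has entries
$\max\{0,R_{ij}-c\}$. When $i,j,k$ appear together, they are distinct elements
of $\{1,2,3\}$.

\subsection{System Model: 3-Way Channel}
At time $t$, user $i$ sends $x_i(t)\in\mathbb{R}$ and receives
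\begin{align}
y_i(t)=h_jx_k(t)+h_kx_j(t)+z_i(t).
\end{align}
The noise samples are independent $\mathcal{N}(0,1)$ variables. The real gains
are fixed, known to all, and labeled so that $h_3^2\geq h_2^2\geq h_1^2$. Each
input obeys $\frac1n\sum_{t=1}^n\E[x_i(t)^2]\leq P$, and we put
$\Gamma_i=h_i^2P$.

There are six independent uniform messages. Message $w_{ij}$ has rate $R_{ij}$
and goes \emph{from user $j$ to user $i$}. The input $x_i(t)$ is a function of
$(w_{ji},w_{ki},y_i^{(t-1)})$, and user $i$ estimates $(w_{ij},w_{ik})$ from
$(w_{ji},w_{ki},y_i^{(n)})$. The capacity region $\mathcal{C}$ consists of the
tuples $\bR=(R_{ij})$ for which the error probability can be made to vanish as
$n\to\infty$.

\subsection{System Model: Y-channel}
Here the users have the same messages, and the same kind of encoders and
decoders, but the outputs are
\begin{align}
y_r(t)=\sum_{j=1}^3\hh_jx_j(t)+z_r(t),\qquad y_i(t)=\hh_ix_r(t)+z_i(t).
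\end{align}
The relay input $x_r(t)$ is a function of $y_r^{(t-1)}$. All four nodes have
power $P$, and all noise samples are independent $\mathcal{N}(0,1)$ variables.
We put $\tG_i=\hh_i^2P$ and call the capacity region $\mathcal{C}_Y$.

\section{Summary of the Main Result}
\label{Sec:Main}
Given a 3WC, set
\begin{align}
\label{Eq:SNR}
\tG_1=\Gamma_3\Gamma_2/\Gamma_1,\qquad \tG_2=\Gamma_3,\qquad \tG_3=\Gamma_2,
\end{align}
so that $\tG_1\geq\tG_2\geq\tG_3$. Let $\mathcal{R}$ be the set of
nonnegative tuples satisfying
\begin{align}
\label{Eq:R1}
R_{31}+R_{32}&\leq\hat C(\tG_3),\qquad R_{13}+R_{23}\leq\hat C(\tG_3),\\
\label{Eq:R2}
R_{ij}+R_{ik}+R_{jk}&\leq\hat C(\tG_2)\quad\text{for the four triples with }j\neq1,\\
\label{Eq:R3}
R_{ij}+R_{ik}+R_{jk}&\leq\hat C(\tG_1)\quad\text{for the two triples with }j=1.
\end{align}
These are the eight inequalities of \cite[Theorem~1]{CMSM}. If $\Gamma_1=0$,
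we read $\tG_1=\infty$ and drop \eqref{Eq:R3}. The infinite link then merges
the relay with user 1, and the associated Y-channel is the 3WC itself.

\begin{theorem}[{\cite[Theorem~1]{CMSM}}, with explicit constants]
\label{Thm:Main}
For every 3WC with $\Gamma_3\geq\Gamma_2\geq\Gamma_1\geq0$,
\begin{align*}
\bR\in\mathcal{C}\ \Rightarrow\ (\bR-3)^+\in\mathcal{R},\qquad\qquad
\bR\in\mathcal{R}\ \Rightarrow\ (\bR-61)^+\in\mathcal{C}.
\end{align*}
For $\Gamma_1>0$, both implications also hold for the capacity region
$\mathcal{C}_Y$ of the Y-channel with parameters \eqref{Eq:SNR}.
\end{theorem}

Both directions start from one identity. For a 3WC with $h_1\neq0$, put
$\hh_1=h_2h_3/h_1$, $\hh_2=h_3$, and $\hh_3=h_2$, in agreement with
\eqref{Eq:SNR}. Let $g_i=\hh_i/\hh_1$. Then $|g_i|\leq1$ and $g_i\hh_j=h_k$.
Hence
\begin{align}
\label{Eq:RankOne}
v_i:=y_i+g_i\hh_ix_i=g_i\big(\hh_1x_1+\hh_2x_2+\hh_3x_3\big)+z_i .
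\end{align}
User $i$ knows its own input, so it can pass causally between $y_i$ and $v_i$.
We therefore regard $v_i$ as its output. Thus every user of the 3WC sees a
scaled version of the sum which the Y-channel relay sees.

\section{Capacity Outer Bound for Both Networks}
\label{Sec:Outer}
Fix a sequence of reliable codes. Let $K$ be a set of messages and let $O(t)$
be a vector of outputs of the form
\begin{align}
\label{Eq:Form}
O(t)=f_t(K,O^{(t-1)})+\bq\,\xi(t)+Z(t).
\end{align}
Here $\bq$ is a fixed vector, $Z(t)$ is the current noise at these outputs,
and the scalar $\xi(t)$ is a linear combination of current inputs with average
power at most $Q$. If the messages outside $K$ can be decoded reliably from
$(K,O^{(n)})$, then their total rate satisfies
\begin{align}
\label{Eq:Fano}
R_\Sigma\leq C(\|\bq\|^2Q).
\end{align}
This is the usual converse for a Gaussian channel with feedback, see
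Appendix~\ref{App:Fano}. We apply it in two ways.

First, in the Y-channel put $v_i=y_i$ and $x_0=x_r$, and in the 3WC put
$x_0=x_1+g_2x_2+g_3x_3$. In both networks $v_i=\hh_ix_0+z_i$, and $x_0$ has
power at most $9P$. If $O$ consists of the outputs of a set $\mathcal{A}$ of
users, we may take $f_t=0$ and $\xi=x_0$ to get
\begin{align}
\label{Eq:Down}
R_\Sigma\leq C\Big(9\sum_{i\in\mathcal{A}}\tG_i\Big).
\end{align}

Second, let $O$ consist of all outputs, including $y_r$ in the Y-channel, and
let $K$ contain all messages sent by the users outside a set $\mathcal{B}$.
The current inputs of these users, and that of the relay, are functions of
$(K,O^{(t-1)})$. So \eqref{Eq:Form} holds with
$\xi=\sum_{j\in\mathcal{B}}\hh_jx_j$, where $\bq=(g_1,g_2,g_3)$ in the 3WC and
$\bq$ is a unit vector in the Y-channel. By the Cauchy--Schwarz inequality,
\begin{align}
\label{Eq:Up}
R_\Sigma\leq C\Big(3|\mathcal{B}|\sum_{j\in\mathcal{B}}\tG_j\Big).
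\end{align}

For a 3WC with $h_1=0$, take $v_i=y_i$ and $(g_1,g_2,g_3)=(1,0,0)$. Both
derivations remain valid for $\mathcal{A},\mathcal{B}\subseteq\{2,3\}$, and no
other sets are needed once \eqref{Eq:R3} is dropped.

\subsection{Cut-set Bounds}
Given the other four messages, $(w_{31},w_{32})$ can be decoded from
$v_3^{(n)}$. Likewise, given the other four messages, $(w_{13},w_{23})$ can be
decoded from all outputs. Taking $\mathcal{A}=\{3\}$ and $\mathcal{B}=\{3\}$,
respectively, gives
\begin{align*}
R_{31}+R_{32}\leq C(9\tG_3),\qquad R_{13}+R_{23}\leq C(3\tG_3).
\end{align*}

\subsection{Genie-aided Bounds}
Let $K=(w_{ji},w_{ki},w_{kj})$ and let $O$ contain $v_i$ and $v_j$. The
decoder of user $i$ yields $(w_{ij},w_{ik})$. Both messages sent by user $j$
are then known, so its decoder yields $w_{jk}$. If $i=1$, use \eqref{Eq:Up}
with $\mathcal{B}=\{2,3\}$. Otherwise use \eqref{Eq:Down} with
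$\mathcal{A}=\{i,j\}$. The result is
\begin{align*}
R_{ij}+R_{ik}+R_{jk}\leq
\begin{cases}
C(12\tG_2),& i=1,\\
C(18\tG_1),& j=1,\\
C(18\tG_2),& k=1.
\end{cases}
\end{align*}

Since $C(18x)\leq\hat C(x)+\frac12\log19$, an achievable tuple exceeds each
bound in \eqref{Eq:R1}--\eqref{Eq:R3} by less than 3. On passing to
$(\bR-3)^+$, each left-hand side either drops by at least 3 or becomes zero.
We have proved the first half of Theorem~\ref{Thm:Main}.

\begin{lemma}
\label{Lem:Outer}
If $\bR$ is achievable in the 3WC, or if $\Gamma_1>0$ and $\bR$ is achievable
in the Y-channel \eqref{Eq:SNR}, then $(\bR-3)^+\in\mathcal{R}$.
\end{lemma}

\section{An Achievable Rate Region for Both Networks}
\label{Sec:Inner}

\subsection{General Case $h_1\neq0$}
Fix $\bR\in\mathcal{R}$, and put $r_{ij}=\lfloor R_{ij}\rfloor$,
$N_i=\lfloor\hat C(\tG_i)\rfloor$, and $N=N_1$. The integers $r_{ij}$ satisfy
\eqref{Eq:R1}--\eqref{Eq:R3} with $N_i$ in place of $\hat C(\tG_i)$. We assume
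$N\geq1$, since otherwise $(\bR-61)^+=0$.

Let $m=N!$ and $\G=\mathbb{Z}/2^m\mathbb{Z}$. Elements of $\G$ are called
\emph{symbols}, and $m$ consecutive channel uses form a \emph{frame}. A vector
in $\G^N$ is \emph{$j$-admissible} if it vanishes outside its last $N_j$
coordinates. We write $[\bs]_i$ for the first $N_i$ coordinates of
$\bs\in\G^N$. The next lemma, proved in Appendix~\ref{App:Levels}, turns these
coordinates into sub-channels.

\begin{lemma}
\label{Lem:Levels}
Consider a channel with inputs $|x_j|\leq\sqrt P$ and outputs
$g_i\sum_{j=1}^3\hh_jx_j+z_i$, $i=1,2,3$, where $g_i=\hh_i/\hh_1$ and
$\E|z_i(t)|\leq0.9$. In one frame, each transmitter $j$ can send any
$j$-admissible vector $\bs_j$, in such a way that receiver $i$ obtains
\begin{align*}
[\bs_1+\bs_2+\bs_3]_i+\be_i,\qquad\text{where } H(\be_i)\leq30m .
\end{align*}
The bound holds for every joint distribution of the inputs and noises.
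\end{lemma}

By \eqref{Eq:RankOne}, the lemma applies to the 3WC. It also applies to the
Y-channel uplink, with the relay as receiver 1, and to the Y-channel downlink,
with the relay as transmitter 1 and the other two inputs equal to zero.

\subsubsection{A Code for the Y-channel}
A \emph{batch} consists of $r_{ij}$ symbols from user $j$ to user $i$, for all
$i\neq j$. Draw each symbol as an arc from its source to its destination.
Remove \emph{pairs} of opposite arcs for as long as possible, and then
directed \emph{triangles} for as long as possible. Call the remaining arcs
\emph{singles}. As in \cite{CS}, form the following sums:
\begin{itemize}
\item For a single $\alpha$, form the one-term sum $\alpha$.
\item For a pair $\alpha,\beta$, form $\alpha+\beta$.
\item For a triangle in which $\alpha$ leaves user 3, $\gamma$ enters user 3,
and $\beta$ is the third arc, form $\alpha+\gamma$ and $\beta+\gamma$.
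\end{itemize}
Each user recovers its desired symbols linearly from these sums and its own
symbols. In a triangle, user 3 needs only $\alpha+\gamma$. Each of the other
two users knows $\beta$ or $\gamma$, and finds the rest from the two sums. We
now make three counts.

(i) User 3 contributes to $r_{13}+r_{23}\leq N_3$ sums and needs
$r_{31}+r_{32}\leq N_3$ sums.

(ii) In each single, pair, or triangle, the number of sums to which user 2 or
3 contributes is at most the number of arcs with source 2 or 3. It is one less
for each of the $\min\{r_{23},r_{32}\}$ pairs between these two users. So the
number of such sums is at most $r_{12}+r_{13}+\max\{r_{23},r_{32}\}\leq N_2$.
Counting arcs by destination in the same way, the number of sums needed by
user 2 or 3 is at most $r_{21}+r_{31}+\max\{r_{23},r_{32}\}\leq N_2$.

(iii) There are at most $N$ sums in all. To see this, order the users as
follows. If no triangle was removed, the singles form an acyclic graph, and we
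choose an order in which they all point forward. Otherwise, all triangles and
singles lie along one directed 3-cycle, some side of which carries no single,
and we choose the order in which only that side points backward. Now each
single and each pair has one forward arc, and each triangle has two. So the
number of sums equals the number of forward arcs. For the order $k,j,i$, this
is $r_{ij}+r_{ik}+r_{jk}\leq N$.

Add zero sums to get exactly $N$, and list them in a vector $\bs\in\G^N$. Put
those to which user 3 contributes last, preceded by the others to which user 2
contributes. By (i) and (ii),
\begin{align*}
\bs=\bs_1+\bs_2+\bs_3,
\end{align*}
where the contribution $\bs_j$ of user $j$ is $j$-admissible. Next, let $\Pi$
be a permutation matrix which puts the sums needed by user 3 first, followed
by the others needed by user 2. By (i) and (ii) again, $[\Pi\bs]_i$ contains
every sum that user $i$ needs.

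In the Y-channel, the users send the vectors $\bs_j$ of batch $b$ in frame
$b$. The relay applies $\Pi$ to what it obtains, and sends the result in frame
$b+1$. User $i$ gets $[\Pi\bs]_i$, plus a linear function of the errors at the
relay and at user $i$.

\subsubsection{Implementing the Permutation in the 3WC}
A lower triangular matrix $L$ can be applied by the transmitters, because it
preserves $j$-admissibility. It can also be applied by the receivers, because
$[L\bs]_i$ is a linear function of $[\bs]_i$. An upper triangular matrix will
be applied by user 1, who sends and receives on all $N$ coordinates. These
three operations suffice.

\begin{lemma}
\label{Lem:LUL}
Every invertible $N\times N$ matrix over $\G$ equals $LUL'$, where $L$ and
$L'$ are lower triangular and $U$ is upper triangular with ones on its
diagonal.
\end{lemma}
\begin{proof}
Use Gaussian elimination. Suppose that the first $\ell-1$ columns already have
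ones on the diagonal and zeros below it. The block on rows and columns
$\ell,\dots,N$ has odd determinant, so its first row has an odd entry. Adding
a later column to column $\ell$ if necessary, make the $(\ell,\ell)$ entry
odd, and hence invertible. Scale row $\ell$ to make this entry 1, and subtract
multiples of row $\ell$ from later rows to clear the entries below it. Each
operation is a left or right multiplication by an invertible lower triangular
matrix. After $N$ steps we reach $U$, and undoing the operations gives the
factorization.
\end{proof}

Write $\Pi=LUL'$ and let $F=I-U^{-1}$, which is strictly upper triangular. We
stagger the coordinates in time, so that \emph{coordinate $\ell$ of batch $b$
is sent in frame $b+N-\ell$}. Unused positions carry zero. Different batches
never use the same coordinate of the same frame.

Fix a batch. Let $\bp\in\G^N$ be the sum of the three vectors sent for it, and
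let $\be_i$ collect the errors of user $i$ at its positions. Each user $j$
sends $L'\bs_j$, except that user 1 also adds $F(\bp+\be_1)$, which is $F$
times its own observation. This is causal: coordinate $\ell$ of $F(\bp+\be_1)$
involves only coordinates larger than $\ell$, which user 1 obtained in earlier
frames. Thus $\bp=L'\bs+F(\bp+\be_1)$. Since $I-F=U^{-1}$, it follows that
\begin{align}
\label{Eq:Key}
L\bp=LUL'\bs+LUF\be_1=\Pi\bs+LUF\be_1 .
\end{align}
User $i$ multiplies its observation $[\bp]_i+\be_i$ by the leading
$N_i\times N_i$ block of $L$. By \eqref{Eq:Key}, it gets $[\Pi\bs]_i$, plus a
linear function of the errors at users 1 and $i$.

\begin{remark}
For example, to swap two sums $(\alpha,\beta)$, the users precode them into
$(\alpha,\beta-\alpha)$. The second coordinate is sent one frame early, and
user 1 adds it to the first, which produces $(\beta,\beta-\alpha)$. A user who
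receives only the first coordinate gets $\beta$. A user who receives both also
gets $\alpha$.
\end{remark}

\subsubsection{Achievable Rate Region}
In either network, $B$ batches fit into a \emph{block} of $B+N$ frames, that
is, $T=m(B+N)$ channel uses. Let $A_{ij}\in\G^{Br_{ij}}$ list the symbols sent
from $j$ to $i$ in a block, and take the six lists to be independent and
uniform. User $i$ applies its linear decoding rule as if there were no errors,
and obtains $\hat A_{ij}$. The difference $\hat A_{ij}-A_{ij}$ is a function
of the errors at no more than two receivers during the block. By
Lemma~\ref{Lem:Levels} and subadditivity, its entropy is at most $60T$. Hence
\begin{align}
\label{Eq:MI}
\frac1T I(A_{ij};\hat A_{ij})
\geq\frac{H(A_{ij})-H(\hat A_{ij}-A_{ij})}{T}
\geq\frac{B}{B+N}\,r_{ij}-60 .
\end{align}

Now use many blocks, restarting the scheme in each. Encode the six messages
with independent random codebooks, whose letters $A_{ij}$, one per block, are
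independent and uniform. Averaged over the other five codebooks, message
$w_{ij}$ sees a discrete memoryless channel $A_{ij}\to\hat A_{ij}$. By
Shannon's random coding theorem \cite[Ch.~7]{CT}, its expected error
probability vanishes at any rate below $I(A_{ij};\hat A_{ij})$ bits per block.
A union bound gives one choice of the six codebooks which works for all
messages. The power constraint holds in every channel use. Finally,
$r_{ij}>R_{ij}-1$, so the right-hand side of \eqref{Eq:MI} exceeds $R_{ij}-61$
for large $B$. We obtain the following.

\begin{proposition}
\label{Prop:Inner}
If $h_1\neq0$ and $\bR\in\mathcal{R}$, then $(\bR-61)^+$ is achievable both in
the 3WC and in the Y-channel \eqref{Eq:SNR}.
\end{proposition}

\subsection{Case $h_1=0$}
If $h_2=0$ as well, then $\mathcal{R}$ is given by
$R_{12},R_{21}\leq\hat C(\Gamma_3)$ with all other rates zero, and two
point-to-point codes achieve it. Otherwise, run the scheme designed for the
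gains $(\varepsilon,h_2,h_3)$, where $0<\varepsilon\leq|h_2|$. For small
$\varepsilon$, the bounds \eqref{Eq:R3} for these gains follow from
\eqref{Eq:R2}, so $\mathcal{R}$ is unchanged. The true outputs are those of
the design channel with $z_2$ and $z_3$ replaced by $z_2-\varepsilon x_3$ and
$z_3-\varepsilon x_2$. These have mean absolute value at most
$\sqrt{2/\pi}+\varepsilon\sqrt P$, which is below $0.9$ for small
$\varepsilon$. So Lemma~\ref{Lem:Levels} still applies, the blocks are still
independent, and $(\bR-61)^+$ is achievable.

Together with Lemma~\ref{Lem:Outer} and Proposition~\ref{Prop:Inner}, this
proves Theorem~\ref{Thm:Main}.

\section{Conclusion}
The constant-gap theorem of \cite{CMSM} has been proved for the reciprocal
Gaussian 3WC and its Y-channel by one common argument. Identity
\eqref{Eq:RankOne} explains the parameter $\Gamma_3\Gamma_2/\Gamma_1$: the
gain $h_2h_3/h_1$ is the diagonal entry at user 1 in the rank-one completion
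of the channel matrix. Lemma~\ref{Lem:LUL} explains why the relay can be
dispensed with. We have not tried to obtain a small gap, and for the Y-channel
the bound of \cite{CS} remains far sharper.

\appendices

\section{Proof of the Bound \eqref{Eq:Fano}}
\label{App:Fano}
Let $W$ denote the messages outside $K$. The noise $Z(t)$ is independent of
$(W,K,O^{(t-1)},\xi(t))$, because these are functions of the messages and of
earlier noise samples. By Fano's inequality, for some $\varepsilon_n\to0$,
\begin{align*}
n(R_\Sigma-\varepsilon_n)&\leq I(W;O^{(n)}|K)
=\sum_{t=1}^n\Big[h(O(t)|K,O^{(t-1)})-h(O(t)|W,K,O^{(t-1)})\Big]\\
&\leq\sum_{t=1}^n\Big[h\big(\bq\,\xi(t)+Z(t)\big)-h(Z(t))\Big]
\leq\sum_{t=1}^nC\big(\|\bq\|^2\,\E[\xi(t)^2]\big)\leq nC(\|\bq\|^2Q).
\end{align*}
To reach the second line, subtract $f_t$ and drop the conditioning in the
first entropy, and condition also on $\xi(t)$ in the second. The last two
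steps use the maximum entropy property of the Gaussian distribution and the
concavity of $C$.

\section{Decomposition into Sub-channels: Proof of Lemma~\ref{Lem:Levels}}
\label{App:Levels}

\subsection{Integer Inputs}
Transmitter $j$ sends $x_j=u_j/\hh_j$, where $u_j$ is an integer with
$0\leq u_j<2^{N_j}$. Then $|x_j|\leq\sqrt P$, because either $N_j=0$ and
$u_j=0$, or $2^{N_j}\leq\tG_j^{1/2}$. A receiver with $N_i=0$ has nothing to
obtain. Any other receiver divides its output by $g_i$ and gets
\begin{align*}
V=u_1+u_2+u_3+\sigma z_i,\qquad
|\sigma|=(\tG_1/\tG_i)^{1/2}\leq2^{N-N_i+1}.
\end{align*}

\subsection{Layers}
Cut the range $[0,N)$ of bit positions at the points
\begin{align*}
0,\quad N_3,\quad N_2,\quad N-N_2,\quad N-N_3,\quad N .
\end{align*}
Two cuts $a<a'$ with no cut between them bound a \emph{layer} of width
$d=a'-a$. The digit of a real number $x$ in this layer is
\begin{align*}
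D(x)=\lfloor x/2^a\rfloor-2^d\lfloor x/2^{a'}\rfloor\in\{0,\dots,2^d-1\}.
\end{align*}
The layer carries the $d$ coordinates $N-a'+1,\dots,N-a$. Since $d$ divides
$m=N!$, each of these $d$ symbols can be written as $m/d$ digits in base
$2^d$. This makes $m$ digits in all. Transmitter $j$ uses them as the values
of $D(u_j)$ in the $m$ channel uses of the frame, in an order common to all
transmitters. A $j$-admissible vector occupies only layers with $a'\leq N_j$,
so $u_j<2^{N_j}$ as required.

The first $N_i$ coordinates are carried by the layers with $a\geq N-N_i$. In
each of them, receiver $i$ reads the digits $D(V)$ and reassembles them into
symbols. For each cut $a\geq N-N_i$, define the integer
\begin{align*}
c_a=\lfloor V/2^a\rfloor-\sum_{j=1}^3\lfloor u_j/2^a\rfloor,
\qquad\text{so that}\qquad
D(V)=\sum_{j=1}^3D(u_j)+c_a-2^dc_{a'} .
\end{align*}
Reassembling a symbol means taking a weighted sum of digits modulo $2^m$,
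which is an additive operation. So the receiver obtains
$[\bs_1+\bs_2+\bs_3]_i+\be_i$, where $\be_i$ is a function of the integers
$c_a$ of the frame. There are at most $6m$ of these.

\subsection{Entropy of the Error}
We have $c_a=\lfloor\theta+\sigma z_i/2^a\rfloor$, where $\theta\in[0,3)$ is
the sum of the fractional parts of the numbers $u_j/2^a$, and
$|\sigma|/2^a\leq2$. Hence $|c_a|\leq3+2|z_i|$ and $\E|c_a|\leq4.8$. Since
$\sum_{c\in\mathbb{Z}}2^{-|c|/2}<6$, the nonnegativity of relative entropy
gives
\begin{align*}
H(c_a)\leq\tfrac12\E|c_a|+\log6<5 .
\end{align*}
Therefore $H(\be_i)\leq30m$. No independence assumption was used.
\hfill$\square$

\end{document}
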